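# Correlated quantum noise protects many-shot classifiers, at a price set by the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Depolarisation noise gives a quantum classifier a robustness bound that does not depend on the classification model. That bound concerns one shot, whereas a classifier consumes many copies of its input, and the noise on each shot does not determine the joint noise. We ask how much protection the best correlation between shots can give. For $N$ shots, dimension $D$ and fixed noise strength, we find the optimal model-independent sensitivity, to which the certified radius is inversely proportional. For noise acting in time order, with arbitrary quantum memory, it is $\Theta(\min\{N,\sqrt{ND},D^{3/2}\})$. Correlations thus remove the dependence on $N$, but cannot beat independent noise until $N$ is of order $D^2$. If the noise may act on all shots together, the optimum is not monotone in $N$: it rises to order $D^{3/2}$ and then falls to order $D$ within a constant factor of $N=D^2$. For pure data the optimum is $\Theta(\sqrt{\min\{N,D\}})$, and for classical samples it is $\Theta(1)$. The lower bounds for mixed states extend to any noise that retains a constant correlation with the data.

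## I. Introduction

Adding noise is one of the few defences against adversarial examples that comes with a proof. In classical randomised smoothing, the proof holds whatever classifier follows the noise [2, 3]. Du, Hsieh, Liu, Tao and Liu [1] found a quantum counterpart. Depolarisation makes a circuit differentially private, and so gives a robustness bound independent of the circuit. They also asked which other kinds of quantum noise can be used in this way.

Their bound controls the outcome of a single shot. In practice a circuit is run many times, a nonlinear kernel uses several copies per run, and the outcomes may be processed by an arbitrary classical model. A guarantee for every such procedure must hold for every measurement on $N$ copies of the data. Independent noise gives no such guarantee for large $N$, since it can be averaged away. However, noise that is exactly depolarising on each shot need not be independent between shots. Which joint noise protects best, and how well?

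Later work has sharpened the single-shot theory. Weber et al. [4] obtained optimal certificates from hypothesis testing. Other noise models and neighbouring relations are studied in [5, 6], and smoothing of encoded classical features in [7]. Depolarisation is optimal for single-copy local privacy [8]. For several outputs, Alabi and Nuradha [9] prove composition bounds for product channels and show that a joint channel with private marginals can lose all privacy. These are results on a given noise, on one copy, or on the worst joint channel. We seek the best joint channel, a question that to our knowledge has not been considered. Its closest classical relatives are the limits on smoothing distributions of Yang et al. [10], where the defender knows the input and can copy it.

We determine the optimal sensitivity up to factors depending only on the noise strength.

| Data | Noise | Optimal sensitivity |
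|---|---|---|
| classical samples | causal or unrestricted | $1$ |
| pure states | causal or unrestricted | $\sqrt{\min\{N,D\}}$ |
| all states | causal | $\min\{N,\sqrt{ND},D^{3/2}\}$ |
| all states, $N\le cD^2$ | unrestricted | $\min\{N,\sqrt{ND}\}$ |
| all states, $N\ge CD^2$ | unrestricted | $D$ |

We first define many-shot classifiers and their sensitivity. We then construct the noise processes, show that they are optimal, and compare with classical data.

## II. Background

Throughout, $D\ge2$, $0<p<1$ and $\tau(\sigma,\rho)=\frac12\|\sigma-\rho\|_1$. The Hilbert–Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|$. Positive constants $c,C$ are universal unless they carry a subscript $p$. We put
$$\ell_N=\min\{N,\sqrt{ND}\}.$$

### A. Classification task

**Definition 1** ($N$-shot classifier). A noise process is a channel $\Lambda$ on $(\mathbb C^D)^{\otimes N}$. An $N$-shot classifier is a POVM $\{\Pi_k\}$ on the same space. Its scores on a state $\sigma$ are
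$$y_k(\sigma)=\operatorname{Tr}[\Pi_k\Lambda(\sigma^{\otimes N})].$$
The label of $\sigma$ is $\arg\max_k y_k(\sigma)$. The margin $\xi$ is the difference between the two largest scores.

This includes majority votes, polynomial kernels, and tomography followed by a classical model.

### B. Noise across shots

Write $\mathcal N_p(\sigma)=(1-p)\sigma+pI/D$.

**Definition 2.** The process $\Lambda$ is *shotwise $p$-depolarising* if, for every $\sigma$, each single-copy marginal of $\Lambda(\sigma^{\otimes N})$ is $\mathcal N_p(\sigma)$. It is *causal* if for every $n\le N$ there is a channel $\Lambda_n$ on $n$ copies with
$$\operatorname{Tr}_{n+1,\dots,N}\circ\,\Lambda=\Lambda_n\circ\operatorname{Tr}_{n+1,\dots,N}.$$

Any environment that meets the shots one after another is causal, whatever memory it keeps.

### C. Adversarial examples and differential privacy

As in [1], the adversary replaces the test state $\sigma$ by a nearby state $\rho$, which is then used in every shot.

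**Definition 3** (Sensitivity). Let
$$\delta_\Lambda(t)=\sup_{\tau(\sigma,\rho)\le t}\tau\big(\Lambda(\sigma^{\otimes N}),\Lambda(\rho^{\otimes N})\big),\qquad L(\Lambda)=\sup_{t>0}\frac{\delta_\Lambda(t)}t .$$
We write $L_{\rm pure}$ or $L_{\rm diag}$ when both states are restricted to be pure or diagonal.

In the language of quantum differential privacy [11], $\delta_\Lambda(t)$ is the least $\delta$ for which all classifiers are $(0,\delta)$-private at distance $t$. If they are all $(\epsilon,0)$-private, then $\delta_\Lambda(t)\le1-e^{-\epsilon}\le\epsilon$. Our lower bounds therefore apply to the privacy budget $\epsilon$ as well.

**Lemma 1.** *For every classifier, a label with margin $\xi$ at $\sigma$ is unchanged whenever $\tau(\sigma,\rho)<\xi/(2L(\Lambda))$. Conversely, if $\Lambda(\sigma^{\otimes N})$ and $\Lambda(\rho^{\otimes N})$ are at trace distance $\delta>0$, some binary classifier gives $\sigma$ and $\rho$ opposite labels, both with margin $\delta/2$.*

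*Proof of Lemma 1.* Each score changes by at most $L(\Lambda)\tau(\sigma,\rho)$, which gives the first claim. For the second, choose a projector $P$ whose expectations in the two outputs are $a\pm\delta/2$, and take $\Pi_0=(P+(1-a)I)/2$. ∎

## III. Improving robustness by correlating noise across shots

We begin with three processes. The third uses an estimator of Pelecanos, Spilecki, Tang and Wright [12], recalled in Appendix A. It measures $k$ copies of $\sigma$ and returns a $D\times D$ matrix $V$ with $\|V\|_2=1$ and
$$\mathbb E\,VV^\dagger=\frac{k\sigma+DI}{k+D^2}.\tag{1}$$

*Independent noise* is $\mathcal N_p^{\otimes N}$.

*Frozen noise* draws a $D\times2D$ standard complex Gaussian matrix $Z$ once and sets $\chi=ZZ^\dagger/\|Z\|_2^2$. It then applies $\sigma\mapsto(1-p)\sigma+p\chi$ to every shot. The draw is not revealed to the classifier or the adversary.

*Resampling noise* has an integer parameter $m\ge1$ and needs $N\ge k:=\lceil2D^2/p\rceil$. Define $q\in(0,1)$ by $(1-q)^2k/(k+D^2)=1-p$.

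1. Apply $\mathcal N_q$ to $k$ copies, measure them to obtain $V$, and discard the other copies.
2. Set $\Sigma=(1-q)VV^\dagger+qI/D$. Let $\gamma_\Sigma$ be the density of a $D\times m$ matrix whose columns are independent centred complex Gaussians with covariance $\Sigma$.
3. Draw $Z$ with density $\gamma_\Sigma(Z)\|Z\|_2^2/m$, and output $N$ copies of $ZZ^\dagger/\|Z\|_2^2$.

For $m=1$, the last step samples the Scrooge ensemble of Jozsa, Robb and Wootters [13].

**Proposition 1.** *All three processes are shotwise $p$-depolarising, and the first two are causal. Their sensitivities are at most*
$$\min\Big\{N,\sqrt{\tfrac{ND}{2p}}\Big\},\qquad \frac{\sqrt2\,D^{3/2}}p,\qquad \frac{4\sqrt m\,D}p,$$
*respectively. The last two output $\hat\sigma^{\otimes N}$ for a random state $\hat\sigma$. For every single-copy effect $0\le\Pi\le I$, the error $\mathbb E\,|\operatorname{Tr}\Pi(\hat\sigma-\mathcal N_p(\sigma))|$ is at most $1/D$ for frozen noise and at most $1/D+1/(2\sqrt m)$ for resampling noise.*

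*Proof of Proposition 1.* See Appendix B. ∎

The last statement shows that the correlations cost little accuracy. For large $D$ and $m$, a circuit run repeatedly sees nearly the same frequencies as under independent noise.

Our first theorem says that no causal process improves on the better of independent and frozen noise by more than a constant factor.

**Theorem 1** (Causal case). *The least sensitivity of a causal, shotwise $p$-depolarising process is*
$$\Theta_p\big(\min\{N,\sqrt{ND},D^{3/2}\}\big).$$
*Moreover, let $N\ge D$. For every such process there are two states within trace distance $1/\min\{\sqrt{ND},D^{3/2}\}$ to which some classifier gives opposite labels, both with margin at least $c_p$.*

One might expect more copies always to make protection harder. Without causality this is false, because the noise process can also use them.

**Theorem 2** (Unrestricted case). *The least sensitivity of a shotwise $p$-depolarising process is*
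$$\Theta_p(\ell_N)\quad\text{if } N\le c_pD^2,\qquad\qquad\Theta_p(D)\quad\text{if } N\ge2D^2/p .$$

Thus multiplying the number of shots by a constant can enlarge the best certified radius by a factor of order $\sqrt D$.

Both theorems follow from a lower bound that assumes nothing about the form of the noise. Let $\omega$ be a Hilbert–Schmidt random state, that is, one marginal of a Haar-random pure state on $\mathbb C^D\otimes\mathbb C^D$. Let $\bar\Lambda(\sigma)$ be the average single-copy marginal of $\Lambda(\sigma^{\otimes N})$. We measure the signal retained by the noise by
$$\kappa(\Lambda)=D\;\mathbb E\operatorname{Tr}\Big[\big(\omega-\tfrac ID\big)\,\bar\Lambda\big(\mathcal N_{1/2}(\omega)\big)\Big].$$
Since $\mathbb E\operatorname{Tr}\omega^2=2D/(D^2+1)$, a shotwise $p$-depolarising process has
$$\kappa=\frac{(1-p)(D^2-1)}{2(D^2+1)}\ge\frac3{10}(1-p).\tag{2}$$

**Theorem 3** (Arbitrary noise). *There is a universal $c\in(0,1)$ such that every channel $\Lambda$ with $\kappa=\kappa(\Lambda)>0$ satisfies the following.*

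*(a) If $N\le c\kappa^2D^2$, then $L(\Lambda)\ge c\kappa^3\ell_N$. If also $N\ge D$, then $\delta_\Lambda(1/\ell_N)\ge c\kappa^6$.*

*(b) For every $N$, $\;L(\Lambda)\ge c\kappa\,DN/(N+D^2)$.*

*Proof of Theorem 3.* We outline (a) here and give the full proof in Appendix C. The retained signal is the expectation of a sum of swaps, which we split at eigenvalue $D$. The lower part gives observables with a small second moment in every state, so any signal they carry can be detected by a classifier. The upper part is positive, and we show that it carries little signal unless $N$ is of order $D^2$. ∎

The bound on the upper part is a limit on approximate transposition. It is related to the result of Fanizza, Grinko, Scharnhorst and Spilecki [14] that transposing a mixed state with high fidelity takes order $D^2$ copies. We need a version for small correlations, and prove it directly.

*Proof of Theorems 1 and 2.* The upper bounds are Proposition 1 with $m=1$. The lower bounds of Theorem 2 follow from Theorem 3 and Eq. (2).

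For Theorem 1, let $a_p=c\,(3(1-p)/10)^2$ and $\ell_*=\min\{\ell_N,D^{3/2}\}$. Suppose first that $a_pD<1$. Then $\ell_*$ is bounded in terms of $p$. Looking at one shot gives $\delta_\Lambda(t)\ge(1-p)t$ for $t\le1$, which with Lemma 1 proves both claims.

Otherwise let $n=\min\{N,\lfloor a_pD^2\rfloor\}$, so that $n\ge\min\{N,D\}$ and $\ell_n\ge c_p\ell_*$. By causality, $\Lambda_n$ is shotwise $p$-depolarising and $\delta_{\Lambda_n}\le\delta_\Lambda$. Theorem 3(a) applied to $\Lambda_n$ gives $L(\Lambda)\ge c_p\ell_*$. For $N\ge D$ it also gives $\delta_\Lambda(1/\ell_n)\ge c_p$. Subdividing a segment of states shows that $\delta_\Lambda(t/j)\ge\delta_\Lambda(t)/j$ for integers $j\ge1$. Hence $\delta_\Lambda(1/\ell_*)\ge c_p$, after decreasing $c_p$, and Lemma 1 supplies the classifier. ∎

Theorem 3 also addresses the other noise sources asked about in [1]. If every shot sees a channel of entanglement fidelity $F$, unitary invariance of $\omega$ gives $\kappa=(D^2F-1)/(2D^2+2)$. The same lower bounds therefore hold in large dimension whenever $F$ is bounded away from zero.

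We next restrict to pure data and consider the two learning models treated in [1].

### A. Quantum neural network

**Theorem 4** (Pure states). *Every shotwise $p$-depolarising process satisfies*
$$L_{\rm pure}(\Lambda)\ge\frac{(1-p)^2}{28}\sqrt{\min\{N,D-1\}}.$$
*This is witnessed by a classifier that repeats one binary single-copy measurement and uses only the vote count. Conversely, independent noise has $L_{\rm pure}\le\sqrt N$. Applying one suitably distributed random unitary to all shots is causal and shotwise $p$-depolarising, and has $L_{\rm pure}\le1.2\sqrt{D/p}$.*

*Proof of Theorem 4.* See Appendix D. ∎

A binary network with a one-qubit readout has a dimension-independent privacy budget on one shot [1]. By Theorem 4, no correlation between shots keeps the vote counts of all such networks private independently of both $N$ and $D$.

### B. Quantum kernel classifier

A kernel of degree $n$ may use $n$ copies of an amplitude-encoded state $|\mathbf x\rangle$ in each run. The trace distance between the circuit's inputs can then be $\sqrt n$ times that between single copies. A frozen unitary removes this loss.

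**Corollary 1.** *Suppose a classifier accesses a unit vector $\mathbf x$ only through copies of $|\mathbf x\rangle$, all subject to the random unitary of Theorem 4. A label with margin $\xi$ is unchanged for all unit vectors $\mathbf x'$ with*
$$\|\mathbf x-\mathbf x'\|_2<\frac{\xi}{2.4}\sqrt{\frac pD},$$
*whatever the degree of the kernel and the number of runs.*

This follows from Lemma 1, since the trace distance between the encoded states is at most $\|\mathbf x-\mathbf x'\|_2$.

## IV. Comparison to classical data

Diagonal states describe $N$ samples from a distribution on $D$ symbols. Apply $\mathcal N_p$ to the first $m$ samples, record them and pass them on. Replace each later sample by an independent uniform choice from the record.

This process is causal, and on diagonal inputs each shot has marginal $\mathcal N_p(\sigma)$. The recorded frequency of any event has standard deviation at most $1/(2\sqrt m)$. The output depends on only $m$ noisy samples, so $L_{\rm diag}\le m(1-p)$. For $m=1$ this is optimal, since a single shot already has sensitivity $1-p$.

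Classical samples can therefore be protected independently of both $N$ and $D$. The construction copies its input, which is impossible for noncommuting states [15]. Theorems 1, 2 and 4 give the resulting cost for quantum data.

## V. Discussion

Noise that is depolarising on each shot can give a model-independent guarantee for any number of shots, provided that the shots are correlated. For large $N$, the best radius certified through Lemma 1 is of order $D^{-1/2}$ for pure states. For mixed states it is of order $D^{-3/2}$ under causal noise and $D^{-1}$ under unrestricted noise. These are limits on guarantees that hold for all classifiers, and a particular classifier may be much more robust.

We have not optimised the dependence on $p$. In the window $c_pD^2<N<2D^2/p$, we show only that the unrestricted optimum lies between orders $D$ and $D^{3/2}$. It remains open whether the fall occurs at a sharp value of $N/D^2$.

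## Appendix A: Results used

**Estimation.** Composing the random purification channel of Tang, Wright and Zhandry [16] with Hayashi's pure-state measurement gives a POVM on $k$ copies with the following law [12, Theorem 1.1 and Section 1.2.1]. On input $\sigma^{\otimes k}$, let $\Psi=\sqrt\sigma\,U$ with $U$ Haar random. Regard $D\times D$ matrices as vectors in dimension $d=D^2$. The outcome $V$ has density proportional to $|\langle V|\Psi\rangle|^{2k}$ on the unit sphere.

For Hermitian $A$ and $a=\langle\Psi|A|\Psi\rangle$, Haar integration at fixed $\Psi$ gives
$$\mathbb E\langle V|A|V\rangle=\frac{\operatorname{Tr}A+ka}{d+k},\qquad
\mathbb E\langle V|A|V\rangle^2=\frac{(\operatorname{Tr}A+ka)^2-ka^2+\operatorname{Tr}A^2+2k\langle\Psi|A^2|\Psi\rangle}{(d+k)(d+k+1)}.$$
Taking $A=\Pi\otimes I$ gives Eq. (1) and, for $0\le\Pi\le I$,
$$\operatorname{Var}\operatorname{Tr}(\Pi VV^\dagger)\le2/(k+D^2).\tag{3}$$

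**First row.** Schur–Weyl duality gives $(\mathbb C^D)^{\otimes N}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$, over Young diagrams with $N$ boxes and at most $D$ rows. Let $\hat\lambda_1$ act on each block as the length of the first row. O'Donnell and Wright [17, Theorem 1.7 with $k=1$] show that
$$\operatorname{Tr}(\hat\lambda_1\omega^{\otimes N})\le N\|\omega\|+5\sqrt N\quad\text{for every state }\omega.\tag{4}$$

**Random matrices.** A Hilbert–Schmidt random state is $ZZ^\dagger/\|Z\|_2^2$ for a square standard complex Gaussian matrix $Z$. It is independent of $\|Z\|_2$, and $\mathbb E\|Z\|^4\le CD^2$. Hence
$$\mathbb E\|\omega\|^2\le C/D^2.\tag{5}$$
If $Z$ is instead $D\times(D+s)$ with $s\ge2$, then $W=ZZ^\dagger$ satisfies [18]
$$\mathbb E\,W^{-1}\otimes W^{-1}=\frac{sI+\mathrm{SWAP}}{s(s^2-1)}.\tag{6}$$

**Heat flow.** On a compact manifold of nonnegative Ricci curvature, the semigroup $P_t$ generated by the Laplacian satisfies [19, Theorem 4.7.2]
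$$2t\,|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2.\tag{7}$$

Finally, for a state $R$ and Hermitian $Q$, Hölder's inequality gives
$$\|R^{1/2}QR^{1/2}\|_1\le(\operatorname{Tr}RQ^2)^{1/2}.\tag{8}$$

## Appendix B: Proof of Proposition 1

Let $Y=\rho-\sigma$ and $\tau=\tau(\sigma,\rho)$. As $Y$ is traceless, $\|Y\|_2\le\sqrt2\,\tau$.

**Independent noise.** The bound $N$ follows by telescoping. For the other bound, let $\nu=\mathcal N_p(\sigma+tY)\ge pI/D$ and $R=\nu^{\otimes N}$, for $0\le t\le1$. Then
$$\frac{dR}{dt}=R^{1/2}\Big(\sum_is_i\Big)R^{1/2},\qquad s=(1-p)\nu^{-1/2}Y\nu^{-1/2},$$
where $s_i$ acts on copy $i$. We have $\operatorname{Tr}\nu s=0$ and $\operatorname{Tr}\nu s^2\le2D\tau^2/p$. By Eq. (8), $\frac12\|dR/dt\|_1\le\tau\sqrt{ND/(2p)}$. Integrate over $t$.

**Frozen noise.** Since $\mathbb E\chi=I/D$, the marginals are correct. On the hyperplane of unit-trace Hermitian matrices, $\chi$ has a $C^1$ density $f$, proportional to $(\det\chi)^D$ on states and zero elsewhere. Also $ZZ^\dagger=T\chi$, where $T$ is an independent Gamma variable of shape $2D^2$. Eq. (6) with $s=D$ gives
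$$\mathbb E(\partial_Y\ln f)^2=D^2\,\mathbb E(\operatorname{Tr}\chi^{-1}Y)^2=\frac{D^2\|Y\|_2^2}{D(D^2-1)\,\mathbb E\,T^{-2}}=2D(2D^2-1)\|Y\|_2^2 .$$
Hence $\frac12\int|\partial_Yf|\le D^{3/2}\|Y\|_2$. Replacing $\sigma$ by $\rho$ has the same effect on $\hat\sigma$ as translating $\chi$ by $(1-p)Y/p$. The two laws of $\hat\sigma$ are therefore within total variation distance $\sqrt2D^{3/2}\tau/p$. This bounds the trace distance of the outputs for every $N$.

For accuracy, $\chi$ is a marginal of a Haar-random state in dimension $2D^2$. Thus $\operatorname{Var}\operatorname{Tr}\Pi\chi\le1/(2D^2+1)$.

**Resampling noise.** From $(1-q)^2\le(1-p)(1+p/2)\le1-p/2$ we get $q\ge p/4$. The weight $\|Z\|_2^2/m$ gives $\mathbb E[\hat\sigma\mid V]=\Sigma$. By Eq. (1) and the choice of $q$, $\mathbb E\hat\sigma=\mathcal N_p(\sigma)$.

Let $\sigma'=\mathcal N_q(\sigma)$ and $\rho'=\mathcal N_q(\rho)$, both at least $qI/D$. Take eigenvectors of $\sigma'$ and $\rho'$ with eigenvalues $\alpha$ and $\alpha'$. The matrix element of $\sqrt{\sigma'}-\sqrt{\rho'}$ between them is that of $\sigma'-\rho'$ divided by $\sqrt\alpha+\sqrt{\alpha'}$. Therefore
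$$\|\sqrt{\sigma'}-\sqrt{\rho'}\|_2\le\tau\sqrt{D/(2q)}.$$

Couple the purifications $\Psi,\Psi'$ by using the same $U$. Their inner product is real, so a plane rotation $O$ sends $\Psi$ to $\Psi'$ with $\|O-I\|=\|\Psi-\Psi'\|_2$. Setting $V'=OV$ couples the measurement outcomes so that
$$\|V-V'\|_2\le\tau\sqrt{D/(2q)}.$$

For $0\le t\le1$, let $V_t=(1-t)V+tV'$ and $\Sigma_t=(1-q)V_tV_t^\dagger+qI/D$. Then $\operatorname{Tr}\Sigma_t\le1$, $\|\Sigma_t^{-1/2}\|\le\sqrt{D/q}$ and $\sqrt{1-q}\,\|\Sigma_t^{-1/2}V_t\|\le1$. So $B=\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}$ satisfies
$$\|B\|_2\le2\sqrt{D/q}\,\|V-V'\|_2\le\sqrt2D\tau/q.$$
Under $\gamma_{\Sigma_t}$, the variable $\partial_t\ln\gamma_{\Sigma_t}$ has second moment $m\|B\|_2^2$. The weight has second moment $(\operatorname{Tr}\Sigma_t)^2+\operatorname{Tr}\Sigma_t^2/m\le2$. By Cauchy–Schwarz,
$$\frac12\int\frac{\|Z\|_2^2}m\,|\partial_t\gamma_{\Sigma_t}(Z)|\,dZ\le\frac{\sqrt{2m}}2\|B\|_2\le\frac{4\sqrt m\,D\tau}p .$$
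Integrating over $t$ and averaging over the coupling gives the sensitivity bound.

For accuracy, fix $V$ and put $A=\Pi-(\operatorname{Tr}\Pi\Sigma)I$. Then
$$\mathbb E|\operatorname{Tr}A\hat\sigma|=\frac1m\,\mathbb E_{\gamma_\Sigma}|\operatorname{Tr}AZZ^\dagger|\le\sqrt{\frac{\operatorname{Tr}A\Sigma A\Sigma}m}\le\sqrt{\frac{\operatorname{Tr}A^2\Sigma}m}\le\frac1{2\sqrt m}.$$
By Eq. (3), the fluctuation of $V$ adds at most $1/D$. ∎

## Appendix C: Proof of Theorem 3

Average $\Lambda$ over conjugation by $U^{\otimes N}$ and over permutations of its outputs. This preserves $\kappa$ and does not increase $\delta_\Lambda$. We may thus assume that $\Lambda$ is unitarily covariant and has permutation-invariant outputs. Write $L=L(\Lambda)$ and $\ell=\ell_N$.

For a state $\omega$, put $\Delta=\omega-I/D$ and $\sigma=\mathcal N_{1/2}(\omega)$. Diagonalise $\sigma=\sum_ax_a|a\rangle\langle a|$, so that
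$$x_a\ge\frac1{2D},\qquad|x_a-x_b|\le\frac{\|\omega\|}2.$$
Let $Y_{ab}=|a\rangle\langle b|+|b\rangle\langle a|$, and let $\partial_{ab}$ be the derivative in $\sigma$ along $Y_{ab}$.

### 1. Three lemmas

**Lemma A.** *Let $\beta$ be a smooth map from states to Hermitian $D\times D$ matrices with $\beta(U\sigma U^\dagger)=U\beta(\sigma)U^\dagger$. Then*
$$\operatorname{Tr}[\Delta\,\beta(\sigma)]=\frac1D\sum_{a<b}(x_a-x_b)^2\operatorname{Tr}[Y_{ab}\,\partial_{ab}\beta(\sigma)].$$

*Proof.* Let $J=|b\rangle\langle a|-|a\rangle\langle b|$. Then $[J,\sigma]=(x_a-x_b)Y_{ab}$, so covariance gives $(x_a-x_b)\partial_{ab}\beta=[J,\beta]$. Taking the trace against $Y_{ab}$,
$$(x_a-x_b)\operatorname{Tr}[Y_{ab}\partial_{ab}\beta]=2(\beta_{aa}-\beta_{bb}).$$
Now use
$$\operatorname{Tr}\Delta\beta=2\sum_a\big(x_a-\tfrac1D\big)\beta_{aa}=\frac2D\sum_{a<b}(x_a-x_b)(\beta_{aa}-\beta_{bb}).\qquad∎$$

Add a copy of $\mathbb C^D$ labelled $0$, and consider the Jucys–Murphy operator $X=\sum_{i=1}^N\mathrm{SWAP}_{0i}$. Split it spectrally as
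$$X=G+H,\qquad G=X\,\mathbf 1(X\le D),\qquad H=X\,\mathbf 1(X>D).$$
Both parts commute with $U^{\otimes(N+1)}$, and $H\ge0$.

**Lemma B.** *We have $X\le I\otimes\hat\lambda_1$, $\;\operatorname{Tr}_0G^2\le2ND\,I$ and $\operatorname{Tr}_0H\le2N\,I$.*

*Proof.* By Pieri's rule, $\mathbb C^D\otimes\mathcal V_\lambda=\bigoplus_\mu\mathcal V_\mu$, where $\mu$ adds one box to $\lambda$ and has at most $D$ rows. On $\mathcal V_\mu\otimes\mathcal S_\lambda$, the operator $X$ equals the content $z_\mu$ of the added box, that is, its column index minus its row index [20]. Thus $-D<z_\mu\le\lambda_1$, which gives the first claim.

By Schur's lemma, the partial trace $\operatorname{Tr}_0$ of the projector onto $\mathcal V_\mu$ is $\dim\mathcal V_\mu/\dim\mathcal V_\lambda$ times the identity. The hook-content formula gives
$$\frac{\dim\mathcal V_\mu}{\dim\mathcal V_\lambda}=(D+z_\mu)\,\frac{\dim\mathcal S_\mu}{(N+1)\dim\mathcal S_\lambda}.$$
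The branching rule gives $\sum_\mu\dim\mathcal S_\mu\le(N+1)\dim\mathcal S_\lambda$. Hence $\operatorname{Tr}_0(D+X)^{-1}\le I$. Since $\operatorname{Tr}_0X=NI$,
$$\operatorname{Tr}_0\frac{X^2}{D+X}=\operatorname{Tr}_0\Big(X-D+\frac{D^2}{D+X}\Big)\le NI.$$
The other claims follow from $G^2\le2DX^2/(D+X)$ and $H\le2X^2/(D+X)$. ∎

**Lemma C.** *Let $R$ be a state, let $S$ and $M$ be Hermitian, and let $\Xi=R^{1/2}SR^{1/2}$. For any channel $\Lambda$,*
$$|\operatorname{Tr}M\Lambda(\Xi)|\le3\,\|\Lambda(\Xi)\|_1^{1/3}\,\big(\operatorname{Tr}\Lambda(R)M^2\big)^{1/2}\big(\operatorname{Tr}RS^4\big)^{1/6}.$$

*Proof.* Write $u=\|\Lambda(\Xi)\|_1$, $v=\operatorname{Tr}\Lambda(R)M^2$ and $w=\operatorname{Tr}RS^4$. For $T,K>0$, let $M'=M\mathbf 1(|M|>T)$ and $S'=S\mathbf 1(|S|>K)$. We bound three contributions.

First, $|\operatorname{Tr}(M-M')\Lambda(\Xi)|\le uT$.

Second, $R^{1/2}(S-S')R^{1/2}$ lies between $-KR$ and $KR$. Its image under $\Lambda$, paired with $M'$, has modulus at most $K\operatorname{Tr}|M'|\Lambda(R)\le Kv/T$.

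Third, Cauchy–Schwarz and the Kadison inequality $\Lambda^*(M')^2\le\Lambda^*(M'^2)$ give
$$|\operatorname{Tr}\Lambda^*(M')R^{1/2}S'R^{1/2}|\le\|\Lambda^*(M')R^{1/2}\|_2\,\|S'R^{1/2}\|_2\le\sqrt{vw}/K.$$

The product of the three bounds is $uv^{3/2}w^{1/2}$. Choose $T$ and $K$ to make them equal, taking a limit if one of $u,v,w$ vanishes. ∎

### 2. Part (a)

Let $R=\sigma^{\otimes N}$. By the swap identity,
$$\frac{N\kappa}D=A_G+A_H,\qquad A_Q:=\mathbb E\operatorname{Tr}\big[Q\,(\Delta\otimes\Lambda(R))\big].\tag{9}$$

**The upper part.** Taking the partial trace of the Haar moments gives
$$\Omega_N:=\mathbb E\,\omega^{\otimes N}=\frac{\sum_{\pi\in S_N}D^{\operatorname{cycles}(\pi)}\,\pi}{D^2(D^2+1)\cdots(D^2+N-1)}.$$
Separating permutations according to the image of $0$ gives $\Omega_{N+1}=(D+X)(I\otimes\Omega_N)/(D^2+N)$. The operators $X$, $I\otimes\Omega_N$ and $I\otimes\hat\lambda_1$ commute. By Lemma B,
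$$\mathbb E[\Delta\otimes\omega^{\otimes N}]=\frac{(X-N/D)(I\otimes\Omega_N)}{D^2+N}\le\frac{I\otimes\hat\lambda_1\Omega_N}{D^2}.$$

Let $\Gamma=\Lambda\circ\mathcal N_{1/2}^{\otimes N}$ and $H'=(\mathrm{id}\otimes\Gamma^*)(H)$. As $\Gamma^*$ is completely positive and unital, $H'\ge0$ and $\operatorname{Tr}_0H'\le2NI$. Eqs. (4) and (5) now give
$$A_H=\operatorname{Tr}\big[H'\,\mathbb E(\Delta\otimes\omega^{\otimes N})\big]\le\frac{2N}{D^2}\operatorname{Tr}\hat\lambda_1\Omega_N\le\frac{CN}{D^2}\Big(\frac ND+\sqrt N\Big).\tag{10}$$

**The lower part.** Fix $\omega$ and write $G=\sum_{a,b}|a\rangle\langle b|\otimes G_{ab}$. Set $M_{ab}=G_{ab}+G_{ba}$ and $\Xi_{ab}=\partial_{ab}\,\sigma^{\otimes N}$. Lemma A, applied to $\beta(\sigma)=\operatorname{Tr}_{1,\dots,N}[G(I\otimes\Lambda(\sigma^{\otimes N}))]$, gives
$$A_G=\frac1D\,\mathbb E\sum_{a<b}(x_a-x_b)^2\operatorname{Tr}[M_{ab}\Lambda(\Xi_{ab})].\tag{11}$$

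Since $G_{ba}=G_{ab}^\dagger$, we have $M_{ab}^2\le2(G_{ab}G_{ba}+G_{ba}G_{ab})$. Thus $\sum_{a<b}M_{ab}^2\le2\operatorname{Tr}_0G^2\le4ND\,I$. With $v_{ab}=\operatorname{Tr}\Lambda(R)M_{ab}^2$, Cauchy–Schwarz gives
$$\sum_{a<b}\sqrt{v_{ab}}\le D\sqrt{2ND}.\tag{12}$$

Next, $\Xi_{ab}=R^{1/2}SR^{1/2}$, where $S=\sum_is_i$ and $s=Y_{ab}/\sqrt{x_ax_b}$. In the state $R$, the commuting observables $s_i$ are independent and centred. They satisfy $\|s\|\le2D$ and $\operatorname{Tr}\sigma s^2=1/x_a+1/x_b\le4D$. Hence
$$\operatorname{Tr}RS^4\le16ND^3+48N^2D^2\le64N^3D^3/\ell^2.$$

Let $u$ be the supremum of $\|\Lambda(\Xi_{ab})\|_1$ over all $\omega$, all eigenbases and all $a<b$. Lemma C gives
$$|\operatorname{Tr}M_{ab}\Lambda(\Xi_{ab})|\le6\,(u/\ell)^{1/3}\sqrt{ND\,v_{ab}}.$$
Inserting this in Eq. (11), and using Eqs. (12) and (5),
$$A_G\le3ND\,(u/\ell)^{1/3}\,\mathbb E\|\omega\|^2\le\frac{CN}D\,(u/\ell)^{1/3}.\tag{13}$$

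**Combining the parts.** Eqs. (9), (10) and (13) give
$$\kappa\le C\Big(\frac u\ell\Big)^{1/3}+C\Big(\frac N{D^2}+\frac{\sqrt N}D\Big).$$
Also $\kappa\le D\,\mathbb E\|\omega\|\le C$. If $N\le c\kappa^2D^2$ with $c$ small enough, the last term is at most $\kappa/2$. Then $u\ge\eta\ell$, where $\eta=(\kappa/2C)^3\le1$.

For small $t>0$, the matrix $\sigma+tY_{ab}$ is a state at trace distance $t$ from $\sigma$. So $u\le2L$, and $L\ge\eta\ell/2$. This is the first claim.

**A finite perturbation.** Suppose also that $N\ge D$, so that $\ell=\sqrt{ND}\ge D$. Take $t=\eta/(8\ell)$. As $t\le1/(2D)$, the matrix $\sigma+tY_{ab}$ is a state, and
$$(\sigma+tY_{ab})^{\otimes N}=R+t\,\Xi_{ab}+R^{1/2}QR^{1/2},\qquad Q=\prod_i(I+ts_i)-I-tS.$$
Products of the $s_i$ over distinct subsets are orthogonal in the state $R$. With $r=Nt^2\operatorname{Tr}\sigma s^2\le4\ell^2t^2\le1$, this gives $\operatorname{Tr}RQ^2\le e^r-1-r\le r^2$. By Eq. (8),
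$$t\,u\le2\delta_\Lambda(t)+4\ell^2t^2.$$
Since $u\ge\eta\ell$, we obtain $\delta_\Lambda(1/\ell)\ge\delta_\Lambda(t)\ge\eta^2/32$.

### 3. Part (b)

Apply the POVM of Appendix A, with $k=N$, to $\Lambda(\sigma^{\otimes N})$. Call the outcome density $f_\sigma(V)$; it is polynomial in $\sigma$. Tensor powers of states span the permutation-invariant operators, so Eq. (1) extends by linearity to
$$\int VV^\dagger f_\sigma(V)\,dV=\frac{N\bar\Lambda(\sigma)+DI}{N+D^2}.\tag{14}$$

Fix $\omega$. Let $A(V)$ be the traceless Hermitian matrix with $\partial_Yf_\sigma(V)=\operatorname{Tr}YA(V)$ for all traceless Hermitian $Y$. Since $\sigma$ has full rank, data processing gives $\int|\operatorname{Tr}YA(V)|\,dV\le L\|Y\|_1$. Taking $Y=|\phi\rangle\langle\phi|-I/D$, we obtain
$$\int|\langle\phi|A(V)|\phi\rangle|\,dV\le2L\quad\text{for every unit vector }\phi.$$

We average over $\phi$ by the fourth-moment method, as in [21]. For traceless Hermitian $A$ and a standard complex Gaussian vector $g$, the variable $g^\dagger Ag$ has second moment $\|A\|_2^2$ and fourth moment $3\|A\|_2^4+6\operatorname{Tr}A^4\le9\|A\|_2^4$. Hölder's inequality gives
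$$D\,\mathbb E_\phi|\langle\phi|A|\phi\rangle|=\mathbb E|g^\dagger Ag|\ge\|A\|_2/3.$$
Hence $\int\|A(V)\|_2\,dV\le6DL$.

Apply Lemma A to $\beta=\bar\Lambda$ and differentiate Eq. (14). This gives
$$\frac{N\kappa}{N+D^2}=\mathbb E\sum_{a<b}(x_a-x_b)^2\int\operatorname{Tr}(Y_{ab}VV^\dagger)\operatorname{Tr}(Y_{ab}A(V))\,dV.$$
The matrices $Y_{ab}/\sqrt2$ are orthonormal and $\|VV^\dagger\|_2\le1$. The right side is therefore at most
$$\mathbb E\Big[\frac{\|\omega\|^2}2\int\|A(V)\|_2\,dV\Big]\le3DL\,\mathbb E\|\omega\|^2\le\frac{CL}D.\qquad∎$$

## Appendix D: Proof of Theorem 4

**Upper bounds.** For pure states, $\tau(\psi^{\otimes N},\phi^{\otimes N})^2=1-|\langle\psi|\phi\rangle|^{2N}\le N\tau(\psi,\phi)^2$. This gives the bound for independent noise.

Let $\{H_j\}$ be a basis of Hermitian matrices with $\operatorname{Tr}H_jH_k=2\delta_{jk}$. Let $U$ be Brownian motion on the unitary group at time $t$, with generator $\sum_j\partial_{iH_j}^2$. On density matrices this generator acts as
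$$-\sum_j[H_j,[H_j,\sigma]]=-4D(\sigma-I/D).$$
Thus $\mathbb E\,U\sigma U^\dagger=\mathcal N_p(\sigma)$ when $e^{-4Dt}=1-p$, and then $t\ge p/(4D)$.

On pure states, the generator induces the Laplacian of complex projective space with distance $\arccos|\langle\psi|\phi\rangle|$. This space has positive Ricci curvature. If the same $U$ acts on all shots, every score has the form $P_tf$ with $0\le f\le1$. Eq. (7) gives
$$|\nabla P_tf|\le(8t)^{-1/2}\le\sqrt{D/(2p)}.$$
The geodesic distance is at most $\pi\tau/2$. Hence $L_{\rm pure}\le\frac\pi2\sqrt{D/(2p)}<1.2\sqrt{D/p}$.

**Lower bound.** Let $n=\min\{N,D-1\}$. Choose a Haar-random orthonormal pair $\psi,\phi$ and set
$$Y=|\psi\rangle\langle\phi|+|\phi\rangle\langle\psi|,\qquad\psi_\theta=\cos\theta\,\psi+\sin\theta\,\phi,\qquad\phi_\theta=-\sin\theta\,\psi+\cos\theta\,\phi.$$
Measure each shot with the POVM $\{(I\pm Y)/2\}$, and let $S$ be the sum of the $\pm1$ outcomes. On input $\psi_\theta$, the marginal condition gives $\mathbb ES=(1-p)N\sin2\theta$.

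To bound the second moment, write
$$Y=\sin2\theta\,\big(|\psi_\theta\rangle\langle\psi_\theta|-|\phi_\theta\rangle\langle\phi_\theta|\big)+\cos2\theta\;Y',\qquad Y'=|\psi_\theta\rangle\langle\phi_\theta|+|\phi_\theta\rangle\langle\psi_\theta|.$$
The noisy state depends only on $\psi_\theta$. Given $\psi_\theta$, the vector $\phi_\theta$ is uniform in its orthogonal complement, so $\|\mathbb E[Y'\otimes Y'\mid\psi_\theta]\|=1/(D-1)$. For $\sin^22\theta\le1/n$, it follows that
$$\mathbb ES^2\le N+\mathbb E\Big\langle\Big(\sum_iY_i\Big)^2\Big\rangle\le N+2N^2\sin^22\theta+2\Big(N+\frac{N^2}{D-1}\Big)\le\frac{7N^2}n.$$

Take $\theta\le\pi/4$ with $\sin2\theta=n^{-1/2}$. Let $\delta$ be the total variation distance between the laws of $S$ on inputs $\psi_0$ and $\psi_\theta$, for the given pair $\psi,\phi$. Cauchy–Schwarz applied to the difference of the means gives
$$\frac{(1-p)N}{\sqrt n}\le(2\,\mathbb E\delta)^{1/2}\Big(\frac{14N^2}n\Big)^{1/2}.$$
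So some pair has $\delta\ge(1-p)^2/28$, while $\tau(\psi_0,\psi_\theta)=\sin\theta\le n^{-1/2}$. ∎
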